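# AN EXACT CONDITION ON CONSECUTIVE GRADIENTS FOR GLOBAL CONVERGENCE OF THE SPECTRAL PRP CONJUGATE GRADIENT METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu proved that a spectral PRP method with the Wolfe line search satisfies $\liminf\|g_k\|=0$ if the level set is bounded, the gradient is Lipschitz, and the ratios $c_k=g_k^Tg_{k-1}/\|g_k\|^2$ eventually lie in $(0,2]$. We determine all sequences of ratios that guarantee this conclusion for $C^1$ functions that are bounded below and have a uniformly continuous gradient on the level set. In dimension $n\ge3$ they are exactly those for which either $\sum_k\prod_{j=m}^k|1-c_j|^{-1}=\infty$ for every $m$, or the products of consecutive $|c_j|$ are unbounded. In dimension two, $|1-c_j|$ is replaced by $|c_j(1-c_j)|$. Every other sequence occurs, from some index on, in a nonconvergent run on a bounded $C^\infty$ function with bounded derivatives. For functions with bounded level sets the condition remains sufficient, and we determine which nondegenerate intervals meeting $(-1,\infty)$ can replace $(0,2]$.

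AMS Mathematics Subject Classification: 90C30, 65K05.

Key words and phrases: Unconstrained optimization, Spectral conjugate gradient method, PRP method, Wolfe line search, Global convergence, Counterexample.

## 1. Introduction

Let $f:R^n\to R$ be continuously differentiable, with gradient $g$. Conjugate gradient methods minimize $f$ by steps $x_{k+1}=x_k+\alpha_kd_k$. With $g_k=g(x_k)$, the classical Polak–Ribière–Polyak (PRP) method takes $d_1=-g_1$ and $d_k=-g_k+\beta_kd_{k-1}$, where

$$\beta_k=\frac{g_k^T(g_k-g_{k-1})}{\|g_{k-1}\|^2}.\tag{1}$$

Liu [1] studied the spectral version

$$d_1=-g_1,\qquad d_k=-\Big(1+\beta_k\frac{g_k^Td_{k-1}}{\|g_k\|^2}\Big)g_k+\beta_kd_{k-1}\quad(k\ge2),\tag{2}$$

whose direction also appears in Cheng [2]. Put

$$c_k=\frac{g_k^Tg_{k-1}}{\|g_k\|^2},\qquad\text{so that}\qquad\beta_k=(1-c_k)\frac{\|g_k\|^2}{\|g_{k-1}\|^2}.\tag{3}$$

Theorem 3.2 of [1] gives $\liminf\|g_k\|=0$ under the Wolfe line search. It assumes a bounded level set, a Lipschitz gradient, and

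$$0<c_k\le2\quad\text{for all large }k.\tag{4}$$

Hypothesis (4) comes from Wan, Yang and Wang [3].

Some such hypothesis is needed. With exact line searches (2) is the PRP direction, and Powell [4] showed that the PRP method can cycle. Later counterexamples for related methods are due to Dai [5], Mascarenhas [6] and Diao [7]; the last covers all Wolfe constants. On the positive side, Gilbert and Nocedal [8] treated $|\beta_k|\le\|g_k\|^2/\|g_{k-1}\|^2$, which for (1) means $0\le c_k\le2$. They also treated $\max\{\beta_k,0\}$; see [9] for extensions. The closest general criterion known to us is that of Dai [10]. It gives convergence of classical descent methods with Wolfe steps when $\sum_k\prod_{j\le k}\beta_j^{-2}=\infty$, and Dai shows that for general $\beta_k$ this condition is in a certain sense necessary.

We find the weakest condition on $(c_k)$ that can replace (4). Define

$$\rho(c)=\begin{cases}|1-c|,&n\ne2,\\ |c(1-c)|,&n=2,\end{cases}$$

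and, with the convention $1/0=\infty$, consider the conditions

$$\sum_{k\ge m}\ \prod_{j=m}^k\frac1{\rho(c_j)}=\infty\quad\text{for every }m\ge2,\tag{C1}$$

$$\sup_{2\le m\le k}\ \prod_{j=m}^k|c_j|=\infty.\tag{C2}$$

Neither is affected by changing finitely many terms. Our results are the following.

1. If $f$ is bounded below and $g$ is uniformly continuous on the level set, each of (C1) and (C2) implies $\liminf\|g_k\|=0$ (Theorem 3.3). This contains the theorem of [1], and needs neither a bounded level set nor a Lipschitz gradient.
2. For $n\ge2$ and any Wolfe constants, every sequence violating both conditions is eventually the ratio sequence of a nonconvergent run on a function in this class (Theorem 4.2). So "(C1) or (C2)" is necessary and sufficient.
3. For $n\ge2$, a hypothesis "$c_k\in S$ for all large $k$" guarantees convergence on this class if and only if $\rho(c)\le|c|^p$ on $S$ for some $p\ge0$ (Theorem 5.2). If $S$ is a nondegenerate interval meeting $(-1,\infty)$, the answer is the same under the smoothness and level set assumptions of [1] (Theorem 5.5).

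When $\|g_k\|$ is bounded above and away from zero, (3) shows that (C1) for $n\ge3$ is Dai's condition with the exponent $-2$ improved to $-1$. The functions in item 2 have unbounded level sets. For bounded level sets we prove necessity only in the form of item 3.

Section 2 recalls the algorithm and Section 3 proves convergence. Section 4 proves the converse, and Section 5 treats bounds that do not depend on $k$. Since the algorithm is unchanged, we report no numerical experiments.

## 2. Algorithm and sufficient descent property

Fix $0<\delta<\sigma<1$.

**Algorithm 2.1** ([1]).

Step 1: Choose $x_1\in R^n$ and set $k=1$.

Step 2: Stop if $g_k=0$. Otherwise form $d_k$ by (1) and (2).

Step 3: Choose any $\alpha_k>0$ with

$$f(x_k+\alpha_kd_k)-f(x_k)\le\delta\alpha_kg_k^Td_k,\tag{5}$$

$$g(x_k+\alpha_kd_k)^Td_k\ge\sigma g_k^Td_k.\tag{6}$$

Step 4: Set $x_{k+1}=x_k+\alpha_kd_k$, increase $k$ by one, and return to Step 2.

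A *run* is an infinite sequence generated in this way, so $g_k\neq0$ along a run. We write $f_k=f(x_k)$, $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$.

Let $P_k=I-g_kg_k^T/\|g_k\|^2$ be the orthogonal projection onto $g_k^\perp$. Formula (2) reads

$$d_k=-g_k+\beta_kP_kd_{k-1}.\tag{7}$$

This gives the sufficient descent identity of [1, 2] and a norm bound:

$$g_k^Td_k=-\|g_k\|^2,\qquad\|d_k\|\le\|g_k\|+|\beta_k|\,\|d_{k-1}\|.\tag{8}$$

The directions depend only on the sequence of gradients. In Sections 4 and 5 we use this to choose the gradients first and the function last, as in [4–7].

## 3. Global convergence

**Assumption (3.1).** The function $f\in C^1(R^n)$ is bounded below, and $g$ is uniformly continuous on $\Omega=\{x: f(x)\le f(x_1)\}$.

This holds for every $C^1$ function with $\Omega$ bounded. By (5), all iterates lie in $\Omega$. Put $\Delta=f(x_1)-\inf f$.

**Lemma 3.1.** *Under Assumption (3.1), $\|g\|$ is bounded on $\Omega$ by a constant $M$.*

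*Proof.* Choose $\eta>0$ such that $\|g(x)-g(x')\|\le1$ for $x,x'\in\Omega$ with $\|x-x'\|\le\eta$. Let $x\in\Omega$ with $\|g(x)\|>1$, and put $\varphi(t)=f(x-tg(x)/\|g(x)\|)$. Whenever $0\le t\le\eta$ and $\varphi(t)\le f(x_1)$, we have $\varphi'(t)\le1-\|g(x)\|<0$. Hence $\varphi$ cannot exceed $f(x_1)$ on $[0,\eta]$, and $\varphi(\eta)\le f(x_1)-\eta(\|g(x)\|-1)$. Thus $M=1+\Delta/\eta$ works. □

Let $w_k=\|g_k\|^2/\|d_k\|$. For a Lipschitz gradient, Zoutendijk's condition [11] gives $\sum w_k^2<\infty$. The next lemma shows that on a nonconvergent run the first powers are already summable. Its distinction between short and long steps follows the idea of Property $(*)$ in [8].

**Lemma 3.2.** *Suppose that Assumption (3.1) holds and that a run has $\|g_k\|\ge r>0$ for all $k$. Then $\sum_kw_k<\infty$.*

*Proof.* From (5), (6) and (8),

$$w_k\le M,\qquad f_k-f_{k+1}\ge\delta\|s_k\|w_k,\qquad\|y_k\|\ge(1-\sigma)w_k.\tag{9}$$

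By (1) and (8), $\|d_{k+1}\|\le\|g_{k+1}\|(1+\|y_k\|/w_k)$. Dividing by $\|g_{k+1}\|^2$ and rearranging gives

$$w_k\le\frac{w_k+\|y_k\|}{r}\,w_{k+1}\le\frac{2\|y_k\|}{(1-\sigma)r}\,w_{k+1}.$$

By uniform continuity there is $\eta>0$ such that $\|s_k\|\le\eta$ implies $\|y_k\|\le(1-\sigma)r/4$, and hence $w_k\le w_{k+1}/2$. If $\|s_k\|>\eta$, then (9) gives $w_k\le(f_k-f_{k+1})/(\delta\eta)$. In both cases

$$w_k\le\frac{w_{k+1}}2+\frac{f_k-f_{k+1}}{\delta\eta}.$$

Summing over $k\le N$ yields $\sum_{k\le N}w_k\le M+2\Delta/(\delta\eta)$ for every $N$. □

In the rest of the paper, $\nu=3$ if $n=2$, and $\nu=2$ otherwise.

**Theorem 3.3.** *Suppose that Assumption (3.1) holds. If the ratios $c_k$ of a run of Algorithm 2.1 satisfy (C1) or (C2), then*

$$\liminf_{k\to\infty}\|g_k\|=0.\tag{10}$$

*Proof.* Suppose that (10) fails, so that $r\le\|g_k\|\le M$ for all $k$ and some $r>0$. Since $|c_j|\le\|g_{j-1}\|/\|g_j\|$, every product in (C2) is at most $M/r$. Thus (C2) fails.

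Put $T_k=\|d_k\|/\|g_k\|^\nu$. We claim that, for some constant $C>0$,

$$T_k\le C+\rho(c_k)T_{k-1}.\tag{11}$$

If $n\ne2$, this follows from (3) and (8) with $C=1/r$.

If $n=2$, write $d_{k-1}=-g_{k-1}+z$, where $z\perp g_{k-1}$ and $\|z\|\le\|d_{k-1}\|$. In the plane, the lines $g_{k-1}^\perp$ and $g_k^\perp$ meet at the same angle as the lines spanned by $g_{k-1}$ and $g_k$. Therefore $\|P_kz\|=|c_k|\,\|z\|\,\|g_k\|/\|g_{k-1}\|$, and (7) gives

$$\|d_k\|\le\|g_k\|+|\beta_k|\,\|g_{k-1}\|+|c_k(1-c_k)|\frac{\|g_k\|^3}{\|g_{k-1}\|^3}\|d_{k-1}\|.$$

Dividing by $\|g_k\|^3$ proves (11) with $C=(2+M/r)/r^2$.

By Lemma 3.2, $\sum1/T_k<\infty$. Choose $m\ge2$ with $C/T_k\le1/2$ for $k\ge m$. Then $\kappa=\prod_{j\ge m}(1-C/T_j)>0$. By (11),

$$\rho(c_k)\ge\Big(1-\frac C{T_k}\Big)\frac{T_k}{T_{k-1}}>0\qquad(k\ge m).$$

Consequently

$$\sum_{k\ge m}\prod_{j=m}^k\frac1{\rho(c_j)}\le\frac{T_{m-1}}{\kappa}\sum_{k\ge m}\frac1{T_k}<\infty.$$

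So (C1) fails as well, contrary to the hypothesis. □

**Remark 3.1.** The argument for $n\ne2$ is also valid in the plane. Hence (C1) with $\rho(c)=|1-c|$ is sufficient in every dimension. Under (4) each term of that series is at least one, which recovers [1, Theorem 3.2]. The series also diverges if $-1/k\le c_k\le2+1/k$ for large $k$. It diverges too if $c_k$ alternates between $-1$ and $1/2$, although (4) then fails at every second iteration.

## 4. Necessity of the condition

To prescribe the gradients freely at the iterates, we keep the iterates apart. The directions may reverse in an arbitrary pattern, so the path must often jump over points it has already visited. On the other hand, (5) allows only steps with $\sum\|s_k\|w_k<\infty$. The following lemma shows that the two requirements are always compatible.

**Lemma 4.1.** *Let $u_1,u_2,\dots$ be unit vectors in $R^n$, and let $w_k>0$ with $\sum w_k<\infty$. There are $\ell_k>0$ with $\sum\ell_kw_k<\infty$ such that the points $x_1=0$, $x_{k+1}=x_k+\ell_ku_k$ satisfy $\|x_k-x_l\|\ge1$ for all $k\ne l$.*

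*Proof.* Put $K=1+4\sqrt n$ and $B=2K$. After scaling, assume $w_k\le B^{-n}$ for all $k$. Choose a coordinate $i_k$ of $u_k$ whose absolute value is at least $1/\sqrt n$. Let $\lambda_k\ge1$ be the integer with

$$B^{-\lambda_k-n}<w_k\le B^{-\lambda_k},\qquad\lambda_k\equiv i_k\pmod n.$$

Regard $k$ as an edge of *level* $\lambda_k$ joining the vertices $k$ and $k+1$. Since $w_k\to0$, the number $N_\lambda$ of edges of level $\lambda$ is finite.

A *$\lambda$-cluster* is a connected component of the graph on $\{1,2,\dots\}$ formed by the edges of level at most $\lambda$. It is a finite interval, and the $0$-clusters are single vertices. Once the lengths $\ell_k$ inside a cluster $C$ are chosen, its points are fixed up to a common translation. Let $X(C)$ be one plus the sum of these lengths. We choose the lengths level by level, keeping the points of each cluster at mutual distance at least one.

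Let a $\lambda$-cluster $C$ consist of the consecutive $(\lambda-1)$-clusters $C_0,\dots,C_t$, with $t\ge1$. The $t$ joining edges have level $\lambda$, so they share the same chosen coordinate. Call such an edge positive or negative according to the sign of that coordinate of $u_k$.

Cut the list $C_0,\dots,C_t$ into blocks at the positive edges. Keep the order of the blocks, and reverse the order within each block. Along the chosen axis, assign adjacent intervals of lengths $X(C_i)$ to the clusters in this new order. Place the projection of $C_i$ with its leftmost point at the left end of its interval. That projection has diameter at most $X(C_i)-1$, so the projections of different clusters are at least one apart.

Each positive edge now goes to the right, and each negative edge goes to the left. Its displacement along the axis therefore determines a length $\ell_k>0$, which is at most $\sqrt n$ times the absolute displacement. A negative edge stays within two adjacent intervals, and a positive edge stays within two adjacent blocks. The absolute displacements thus sum to at most $4\sum_iX(C_i)$, and

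$$X(C)\le K\sum_iX(C_i).$$

This completes the choice at level $\lambda$. Any two vertices eventually lie in one cluster, which proves the separation.

Let $Y_\lambda$ be the sum of $X(C)$ over the $\lambda$-clusters containing an edge. At most $2N_\lambda$ isolated vertices are absorbed at level $\lambda$. Hence $Y_0=0$ and $Y_\lambda\le K(Y_{\lambda-1}+2N_\lambda)$. Since $K/B=1/2$,

$$\sum_k\ell_kw_k\le\sum_\lambda B^{-\lambda}Y_\lambda\le4K\sum_\lambda B^{-\lambda}N_\lambda\le4KB^n\sum_kw_k<\infty.\qquad\square$$

**Theorem 4.2.** *Let $n\ge2$ and $0<\delta<\sigma<1$. Let $(\bar c_k)_{k\ge2}$ be a real sequence satisfying neither (C1) nor (C2). There are a function $f\in C^\infty(R^n)$, bounded together with each of its derivatives, and a run of Algorithm 2.1 such that*

$$c_k=\bar c_k\ \text{ for all large }k,\qquad\inf_k\|g_k\|>0.$$

*If $n\ge3$, the run also satisfies the strong Wolfe condition $|g_{k+1}^Td_k|\le\sigma|g_k^Td_k|$ for all $k$, and $g_{k+1}^Td_k=0$ for all large $k$.*

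*Proof.* **Gradient norms.** Choose $m\ge3$ such that the numbers $R_k=\prod_{j=m}^k\rho(\bar c_j)$ are positive and $\sum_{k\ge m}1/R_k<\infty$. Put $R_{m-1}=1$. Let $A\ge1$ bound all products of consecutive $|\bar c_j|$. Define

$$\kappa_k=\frac{R_{k-1}}{\sqrt{1+R_{k-1}^2}}\quad(k\ge m),\qquad r=\frac1A\prod_{k\ge m}\kappa_k>0.$$

Set $\gamma_{m-1}=1$ and $\gamma_k=\min\{1,\kappa_k\gamma_{k-1}/|\bar c_k|\}$ for $k\ge m$. Going back to the last index at which $\gamma_j=1$ shows that $r\le\gamma_k\le1$. Moreover,

$$\mu_k:=\bar c_k\gamma_k/\gamma_{k-1}\quad\text{satisfies}\quad|\mu_k|\le\kappa_k<1.$$

Put

$$C=\frac{1+A}{r^2},\qquad\tau=\frac1{r^2}+C\sum_{j\ge m}\frac1{R_j}.$$

We now choose vectors $g_k$, define $d_k$ by (1) and (2), and write $\tau_k=\|d_k+g_k\|/\|g_k\|$. By (8), $\|d_k\|^2=\|g_k\|^2(1+\tau_k^2)$.

**Initial gradients.** Take a unit vector $g_{m-1}$, and take $g_{m-2}\perp g_{m-1}$ of norm $1/\tau$. For $j=m-3,\dots,1$, obtain $g_j$ by adding to $g_{j+1}$ an orthogonal vector of norm $\|g_{j+1}\|/\sqrt\sigma$.

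Then $\beta_j=0$ for $2\le j\le m-2$, so $d_j=-g_j$ for $j\le m-2$. For $j\le m-3$ we have $|g_{j+1}^Td_j|=\|g_{j+1}\|^2\le\sigma\|g_j\|^2$. Finally, $g_{m-1}^Td_{m-2}=0$ and $\beta_{m-1}=\tau^2$, so $\tau_{m-1}=\tau\ge R_{m-1}$.

**Later gradients.** Let $k\ge m$, and suppose that $\|g_{k-1}\|=\gamma_{k-1}$ and $\tau_{k-1}\ge R_{k-1}$. Then

$$|\mu_k|\le\frac{\tau_{k-1}}{\sqrt{1+\tau_{k-1}^2}}.\tag{12}$$

We construct $g_k$ with

$$\|g_k\|=\gamma_k,\qquad g_k^Tg_{k-1}=\mu_k\gamma_k\gamma_{k-1},\qquad g_k^Td_{k-1}\ge0,\tag{13}$$

$$\frac{\tau_k}{\gamma_k^{\nu-1}}\ge\rho(\bar c_k)\frac{\tau_{k-1}}{\gamma_{k-1}^{\nu-1}}-C.\tag{14}$$

The first two relations in (13) give $c_k=\bar c_k$.

Suppose that $n\ge3$. The projection of $g_{k-1}$ onto $d_{k-1}^\perp$ has norm $\gamma_{k-1}\tau_{k-1}/\sqrt{1+\tau_{k-1}^2}$, and this subspace has dimension at least two. By (12), we can satisfy (13) with $g_k\perp d_{k-1}$. Then

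$$\tau_k\gamma_k=|\beta_k|\,\|d_{k-1}\|\ge|1-\bar c_k|\,\gamma_k^2\,\tau_{k-1}/\gamma_{k-1},$$

which implies (14).

Suppose that $n=2$. Write $g_{k-1}=\gamma_{k-1}q$ and $d_{k-1}=\gamma_{k-1}(-q+\tau_{k-1}e)$, with $q,e$ orthonormal. Take $g_k=\gamma_k(\mu_kq+\sqrt{1-\mu_k^2}\,e)$. By (12),

$$g_k^Td_{k-1}=\gamma_k\gamma_{k-1}\Big(\tau_{k-1}\sqrt{1-\mu_k^2}-\mu_k\Big)\ge0.$$

Also,

$$\|P_kd_{k-1}\|=\gamma_{k-1}\Big|\sqrt{1-\mu_k^2}+\mu_k\tau_{k-1}\Big|\ge\gamma_{k-1}(|\mu_k|\tau_{k-1}-1).$$

Since $\tau_k\gamma_k=|\beta_k|\,\|P_kd_{k-1}\|$, we obtain

$$\frac{\tau_k}{\gamma_k^2}\ge|\bar c_k(1-\bar c_k)|\frac{\tau_{k-1}}{\gamma_{k-1}^2}-\frac{|1-\bar c_k|}{\gamma_k\gamma_{k-1}},$$

which again implies (14).

Divide (14) at index $j$ by $R_j$ and sum over $m\le j\le k$. This gives

$$\frac{\tau_k}{\gamma_k^{\nu-1}R_k}\ge\tau-C\sum_{j=m}^k\frac1{R_j}\ge\frac1{r^2}.$$

Hence $\tau_k\ge R_k$, and the induction continues.

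**The function.** For $k\ge m$ we have $w_k=\|g_k\|^2/\|d_k\|\le1/\tau_k\le1/R_k$, so $\sum w_k<\infty$. Apply Lemma 4.1 with $u_k=d_k/\|d_k\|$, and put

$$\alpha_k=\frac{\ell_k}{\|d_k\|},\qquad f_k=\sum_{j\ge k}\ell_jw_j.$$

Let $\phi$ be a smooth function equal to one near the origin and supported in the ball of radius $1/3$. Define

$$f(x)=\sum_k\phi(x-x_k)\big(f_k+g_k^T(x-x_k)\big).$$

The supports of the terms are uniformly separated, and the sequences $f_k$ and $g_k$ are bounded. Thus $f$ is smooth and bounded, as is each of its derivatives. Moreover $f(x_k)=f_k$ and $g(x_k)=g_k$.

Condition (5) holds because $f_{k+1}-f_k=-\ell_kw_k=\alpha_kg_k^Td_k$. Condition (6), and its strong form when $n\ge3$, were verified when the gradients were chosen. Finally, $\|g_k\|\ge r$ for $k\ge m-1$, and the earlier gradients are nonzero. □

Theorems 3.3 and 4.2 together give the characterization.

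**Corollary 4.3.** *Let $n\ge2$, let $0<\delta<\sigma<1$, and let $(\bar c_k)$ be a real sequence. The following are equivalent.*

*(a) Under Assumption (3.1), every run with $c_k=\bar c_k$ for all large $k$ satisfies (10).*

*(b) The sequence $(\bar c_k)$ satisfies (C1) or (C2).*

For example, if $n\ge3$, the bounds $-\kappa/k\le c_k\le2+\kappa/k$ with $\kappa\ge0$ guarantee (10) exactly when $\kappa\le1$. For $\kappa>1$, take $\bar c_k=-\kappa/k$.

**Remark 4.1.** For $n\ge3$, Corollary 4.3 also holds for the classical PRP method, restricted to runs with $g_k^Td_k\le-\vartheta\|g_k\|^2$ for some $\vartheta\in(0,1]$. The norm bound in (8) is unchanged. In the proof of Lemma 3.2, one replaces $M$, $\delta$ and $1-\sigma$ by $M/\vartheta$, $\vartheta\delta$ and $\vartheta(1-\sigma)$. Conversely, the run in Theorem 4.2 has $\beta_kg_k^Td_{k-1}=0$ for every $k\ge2$, so it is also a PRP run.

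## 5. Constant bounds and bounded level sets

Throughout this section $n\ge2$. With $0^0=1$, define the closed sets

$$S_p=\{c\in R:\rho(c)\le|c|^p\},\qquad p\ge0.$$

For $n\ge3$,

$$S_0=[0,2],\qquad S_{1/2}=\Big[\frac{3-\sqrt5}2,\frac{3+\sqrt5}2\Big],\qquad S_1=\Big[\frac12,\infty\Big).$$

For $n=2$, we have $S_0=[(1-\sqrt5)/2,(1+\sqrt5)/2]$ and $S_1=[0,2]$.

Call a finite list $c_1,\dots,c_m$ *expanding* if

$$\prod_{j=1}^m|c_j|<1<\prod_{j=1}^m\rho(c_j).$$

**Lemma 5.1.** *If $S\subset R$ is contained in no $S_p$, then either $-1$ lies in the closure of $S$, or there is an expanding list of elements of $S$.*

*Proof.* Suppose that neither alternative holds. Then $c\in S$ and $\rho(c)>1$ imply $|c|>1$, and such points stay away from both $1$ and $-1$. Since $\rho(c)\le2c^2$ for $|c|\ge1$, the number

$$p=\sup\{\log\rho(c)/\log|c|:\ c\in S,\ \rho(c)>1\}$$

is finite. We take $p=0$ if the set is empty. Every $c\in S$ with $|c|\ge1$ lies in $S_p$.

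By hypothesis, some $c\in S$ therefore has $|c|<1$ and $|c|^p<\rho(c)\le1$. In particular $p>0$. Choose $c'\in S$ with $\rho(c')=|c'|^{p'}>1$, where $p'>0$ is so close to $p$ that $\rho(c)>|c|^{p'}$.

If $c=0$, then $\rho(c)=1$ and the list $c,c'$ is expanding. Otherwise, the positive numbers $i=\log|c'|$ and $j=-\log|c|$ satisfy

$$|c|^i|c'|^j=1,\qquad\rho(c)^i\rho(c')^j=\big(\rho(c)/|c|^{p'}\big)^i>1.$$

Increase $i$ slightly, approximate both exponents by rationals, and clear denominators. This gives an expanding list of copies of $c$ and $c'$. Both cases contradict our supposition. □

**Theorem 5.2.** *Let $n\ge2$ and $S\subset R$. The hypothesis "$c_k\in S$ for all large $k$" implies (10) for all functions and runs satisfying Assumption (3.1) if and only if $S\subset S_p$ for some $p\ge0$.*

*Proof.* Let $S\subset S_p$. If (C2) fails, the products of consecutive $|c_j|$ have a bound $A\ge1$. For large $m$, every term in (C1) is then at least $A^{-p}$. So Theorem 3.3 applies.

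If $S$ lies in no $S_p$, Lemma 5.1 gives either a sequence in $S$ with $|\bar c_k+1|\le2^{-k}$, or the periodic repetition of an expanding list. Either sequence violates both (C1) and (C2), so Theorem 4.2 applies. □

For bounded level sets we need runs that approach a closed polygon. The first tool is a standard consequence of Perron's method for difference equations. We include its proof.

**Lemma 5.3.** *Let $A_k$ be a periodic sequence of square matrices, let $E_k\to0$, and let $b_k=O(\lambda^k)$ with $0<\lambda<\lambda'$. For some $k_0$, the recurrence $h_{k+1}=(A_k+E_k)h_k+b_k$, $k\ge k_0$, has a solution with $h_k=O(\lambda'^k)$.*

*Proof.* Let $N$ be the period and $A=A_{N-1}\cdots A_0$. Choose $\omega\in(\lambda,\lambda')$ such that no eigenvalue of $A$ has modulus $\omega^N$. After replacing $h_k$ by $h_k/\omega^k$, we may assume that $A$ has no eigenvalue on the unit circle and that $b$ is bounded. We then seek a bounded solution.

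First let $E_k=0$, and let $k_0$ be a multiple of $N$. The vectors $H_j=h_{k_0+jN}$ must satisfy $H_{j+1}=AH_j+B_j$, where $B_j$ is linear in $b$ and $\|B_j\|\le C\sup_k\|b_k\|$. Let $\Pi$ be the spectral projection of $A$ for the eigenvalues inside the unit circle. A bounded solution is

$$H_j=\sum_{0\le i<j}A^{j-1-i}\Pi B_i-\sum_{i\ge j}A^{j-1-i}(I-\Pi)B_i,$$

with negative powers taken on the range of $I-\Pi$. Filling in the intermediate terms gives $h=Gb$, where $G$ is a bounded linear operator on $\ell^\infty$ whose norm does not depend on $k_0$.

For general $E_k$ and large $k_0$, the map $h\mapsto G(b+Eh)$ is a contraction. Its fixed point is the required solution. □

**Lemma 5.4.** *Let $a_k\ne0$ and unit vectors $e_k$ in $R^n$ satisfy $a_{k+N}=-a_k$ and $e_{k+N}=-e_k$. Form $\beta_k$ and $P_k$ with $a_k$ in place of $g_k$. Suppose that, for all $k$,*

$$a_k^Te_{k-1}>0,\qquad\beta_kP_ke_{k-1}=\lambda_ke_k\ \text{ with }\lambda_k>0,\qquad\lambda_1\cdots\lambda_N>1.\tag{15}$$

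*Then there are $f\in C^\infty(R^n)$, equal to $\|x\|^2$ outside a ball, and a run whose gradients $g_2,g_3,\dots$ form a tail of $(a_k)$.*

*Proof.* **The polygon.** Choose $N$-periodic lengths $\ell_k>0$, and put $v_0=0$, $v_{k+1}=v_k+\ell_ke_k$. The sequence $v_k$ has period $2N$. Two vertices with different indices modulo $2N$ differ, up to sign, by a sum of at most $N$ consecutive terms $\ell_je_j$. Such a sum is a nonzero linear function of $(\ell_1,\dots,\ell_N)$. By avoiding finitely many proper subspaces, we make the $2N$ vertices distinct.

**The directions.** Put $D_k=\lambda_1\cdots\lambda_k$ and $\Lambda=D_N^{1/N}>1$. The sequence $\lambda_k$ is $N$-periodic, so $D_k/\Lambda^k$ is bounded above and away from zero. By Lemma 5.3, the recurrence $z_k=\beta_kP_kz_{k-1}-a_k$ has, for large $k$, a solution $z_k=O(\Lambda^{k/2})$. Then $d_k=D_ke_k+z_k$ satisfies (7) with $g_k=a_k$, and

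$$\tilde e_k:=d_k/D_k=e_k+O(\Lambda^{-k/2}).$$

In particular, $a_{k+1}^T\tilde e_k$ is positive and bounded away from zero for large $k$.

**The iterates.** Put $F_k=\Lambda^{-k/2}$. We seek $x_k=v_k+h_k$ with

$$x_{k+1}=x_k+(\ell_k+\xi_k)\tilde e_k,\qquad a_{k+1}^Th_{k+1}=F_{k+1}.$$

These equations are equivalent to

$$h_{k+1}=h_k+\ell_k(\tilde e_k-e_k)+\xi_k\tilde e_k,\qquad\xi_k=\frac{F_{k+1}-a_{k+1}^T\big(h_k+\ell_k(\tilde e_k-e_k)\big)}{a_{k+1}^T\tilde e_k}.$$

Eliminating $\xi_k$ gives

$$h_{k+1}=\Big(I-\frac{\tilde e_ka_{k+1}^T}{a_{k+1}^T\tilde e_k}\Big)h_k+b_k,$$

where $b_k=O(\Lambda^{-k/2})$ does not depend on $h$. The matrices differ from a periodic sequence by terms tending to zero. Lemma 5.3 therefore supplies a solution with $h_k\to0$.

It follows that $\xi_k\to0$. So $\alpha_k=(\ell_k+\xi_k)/D_k$ is eventually positive and is $O(\Lambda^{-k})$.

**The function.** Prescribe $f(x)=a_j^T(x-v_j)$ on disjoint closed balls about the $2N$ vertices. For all $k$ from some large index $l$ on, we have

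$$f(x_k)=F_k,\qquad g(x_k)=a_k,\qquad F_k-F_{k+1}\ge\alpha_k\|a_k\|^2,\qquad a_{k+1}^Td_k>0.$$

These give (5) and (6).

It remains to reach $(x_l,d_l)$ by one steepest descent step. For large $l$, the vector $z=d_l+a_l$ is nonzero and orthogonal to $a_l$. Put

$$g_*=-\frac{\|a_l\|^2}{\|z\|^2}z,\qquad x_*=x_l+\alpha_*g_*,$$

with $\alpha_*>0$ so large that $x_*$ lies outside the balls. Near $x_*$, let $f$ be affine with gradient $g_*$ and $f(x_*)=F_l+\alpha_*\|g_*\|^2$.

The step from $x_*$ along $-g_*$ to $x_l$ satisfies (5) and (6). The next coefficient is $\beta=\|z\|^2/\|a_l\|^2$, so the next direction is $-a_l-\beta g_*=d_l$. Finally, use smooth cutoffs to extend $f$ to $R^n$, equal to $\|x\|^2$ outside a large ball. □

**Theorem 5.5.** *Let $n\ge2$ and $0<\delta<\sigma<1$, and let $S$ be a nondegenerate interval meeting $(-1,\infty)$. The following are equivalent.*

*(a) For every $f\in C^\infty(R^n)$ with bounded level sets and Lipschitz gradient, every run with $c_k\in S$ for all large $k$ satisfies (10).*

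*(b) $S\subset S_p$ for some $p\ge0$.*

*Proof.* Theorem 5.2 shows that (b) implies (a).

Suppose that (b) fails. The sets $S_p$ are closed, so the interior $U$ of $S$ lies in no $S_p$. By Lemma 5.1, $U$ contains an expanding list. Indeed, if $-1$ is in the closure of $U$, then $U$ contains points slightly above $-1$, and each such point is an expanding list by itself.

Perturb the list so that its entries are nonzero, and write it twice in succession. Denote the result by $c_1,\dots,c_m$, and extend it periodically to all integer indices. Put

$$\kappa=\Big(\prod_{j=1}^m|c_j|\Big)^{1/m}<1.$$

The relations $\gamma_0=1$ and $\gamma_k=\kappa\gamma_{k-1}/|c_k|$ define a positive $m$-periodic sequence. Let $\mu_k=c_k\gamma_k/\gamma_{k-1}=\pm\kappa$.

We construct data for Lemma 5.4 of the form $a_k=\gamma_kq_k$, with unit vectors $q_k$ and with all ratios $a_k^Ta_{k-1}/\|a_k\|^2$ in $U$. The run supplied by that lemma then contradicts (a).

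**Case $n=2$.** Start from orthonormal $q_0,e_0$. With $\varsigma_k=\operatorname{sign}(c_k(1-c_k))$, set

$$q_k=\mu_kq_{k-1}+\sqrt{1-\mu_k^2}\,e_{k-1},\qquad e_k=\varsigma_k\Big(\mu_ke_{k-1}-\sqrt{1-\mu_k^2}\,q_{k-1}\Big).$$

The ratios equal $c_k$. Also $q_k^Te_{k-1}>0$ and $\beta_kP_ke_{k-1}=|\beta_k\mu_k|e_k$. Over one period,

$$\prod_{k=1}^m|\beta_k\mu_k|=\prod_{k=1}^m|c_k(1-c_k)|>1.$$

The frames satisfy $[q_k\ e_k]=[q_{k-1}\ e_{k-1}]O_k$, where $O_k$ is the rotation by $\arccos\mu_k$ multiplied on the right by $\operatorname{diag}(1,\varsigma_k)$. Because the list was doubled, $O=O_1\cdots O_m$ is a rotation.

Now vary $c_1$ and its periodic copies slightly, keeping all $\gamma_k$ fixed and adjusting $\mu_1$ accordingly. The preceding identities and strict inequalities persist, while the angle of $O$ sweeps an interval. We can therefore arrange that $O^i=-I$ for some positive integer $i$. Lemma 5.4 applies with $N=im$.

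**Case $n\ge3$.** We work in a three-dimensional subspace. Because the list was doubled, there are $m$-periodic signs $\varsigma_k$ with $\varsigma_k\varsigma_{k-1}=\operatorname{sign}(1-c_k)$. Put

$$\psi_k=\arccos(\varsigma_{k-1}\varsigma_{k-2}\mu_k)\in(0,\pi),\qquad\chi_0=-\frac12\sum_{k=1}^m\psi_k,$$

and let $\chi_k=\chi_{k-1}+\psi_k$ for $1\le k\le m$. Since $\chi_m=-\chi_0$, we can extend this sequence by $\chi_{k+m}=-\chi_k$. Then $|\chi_k-\chi_{k-1}|=\psi_k$ for all $k$.

The numbers $\cos\chi_1$ and $\cos\chi_2$ are not both zero. So we can choose $m$-periodic $t_k>0$ with $T=\sum_{k=1}^mt_k\cos\chi_k\ne0$. Define points $b_k\in R^2$ by

$$b_0=\Big(0,-\frac12\sum_{k=1}^mt_k\sin\chi_k\Big),\qquad b_k-b_{k-1}=t_k(\cos\chi_k,\sin\chi_k).$$

Their coordinates satisfy $b_{k+m}=(b_k^{(1)}+T,\,-b_k^{(2)})$.

Let $E(\omega,\zeta)=(\cos\zeta\cos\omega,\cos\zeta\sin\omega,\sin\zeta)$. For a large odd integer $i$, put $\eta=\pi/(i|T|)$ and

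$$e_k=\varsigma_kE(\eta b_k),\qquad q_k=\frac{e_{k-1}-(e_{k-1}^Te_k)e_k}{\|e_{k-1}-(e_{k-1}^Te_k)e_k\|}.$$

Then $e_{k+m}=Qe_k$ and $q_{k+m}=Qq_k$. Here $Q$ rotates the first two coordinates by $\eta T=\pm\pi/i$ and reverses the third, so $Q^i=-I$.

Let $\varphi_k$ be the angle between $E(\eta b_{k-1})$ and $E(\eta b_k)$. It is $m$-periodic, positive for large $i$, and tends to zero as $i\to\infty$. By construction,

$$q_k^Te_{k-1}=\sin\varphi_k>0,\qquad P_ke_{k-1}=\operatorname{sign}(1-c_k)\cos\varphi_k\,e_k.$$

For fixed $b$ we have $E(\eta b)=(1,0,0)+\eta(0,b)+O(\eta^2)$. Hence, for each fixed $k$, as $i\to\infty$,

$$q_k\to-\varsigma_{k-1}(0,\cos\chi_k,\sin\chi_k),\qquad q_k^Tq_{k-1}\to\varsigma_{k-1}\varsigma_{k-2}\cos\psi_k=\mu_k.$$

The $m$-periodic ratios $c_k'=a_k^Ta_{k-1}/\|a_k\|^2$ therefore tend to $c_k$. For large $i$ they lie in $U$, and $1-c_k'$ has the sign of $1-c_k$. Thus $\beta_kP_ke_{k-1}=\lambda_ke_k$ with $\lambda_k=|\beta_k|\cos\varphi_k$, and for large $i$

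$$\prod_{k=1}^m\lambda_k=\prod_{k=1}^m|1-c_k'|\cos\varphi_k>1.$$

Lemma 5.4 applies with $N=im$. □

**Remark 5.1.** The only set $S_p$ containing $(0,2]$ is $[0,2]$. So under the level set and smoothness assumptions of [1], neither constant in (4) can be moved outward by a fixed amount while the other is kept, in any dimension $n\ge2$. One constant can be traded for the other, however. In particular, the single inequality $g_k^Tg_{k-1}\ge\frac12\|g_k\|^2$ for large $k$ suffices with no upper bound, and $\frac12$ is the smallest constant with this property.

## References

1. J. Liu, *Global convergence of a new spectral PRP conjugate gradient method*, J. Appl. Math. & Informatics 29 (2011), 1303–1309.
2. W. Cheng, *A two-term PRP-based descent method*, Numer. Funct. Anal. Optim. 28 (2007), 1217–1230.
3. Z. Wan, Z. Yang and Y. Wang, *New spectral PRP conjugate gradient method for unconstrained optimization*, Appl. Math. Lett. 24 (2011), 16–22.
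4. M. J. D. Powell, *Nonconvex minimization calculations and the conjugate gradient method*, Lecture Notes in Mathematics 1066, Springer, 1984, 122–141.
5. Y.-H. Dai, *Convergence properties of the BFGS algorithm*, SIAM J. Optim. 13 (2002), 693–701.
6. W. F. Mascarenhas, *The divergence of the BFGS and Gauss Newton methods*, Math. Program. 147 (2014), 253–276.
7. R. Diao, *Counterexamples for BFGS-type methods under arbitrary strong Wolfe constants*, arXiv:2609.09686, 2026.
8. J. C. Gilbert and J. Nocedal, *Global convergence properties of conjugate gradient methods for optimization*, SIAM J. Optim. 2 (1992), 21–42.
9. Y.-H. Dai, J. Han, G. Liu, D. Sun, H. Yin and Y.-X. Yuan, *Convergence properties of nonlinear conjugate gradient methods*, SIAM J. Optim. 10 (1999), 345–358.
10. Y.-H. Dai, *Convergence analysis of nonlinear conjugate gradient methods*, in Optimization and Regularization for Computational Inverse Problems and Applications, Springer, 2010.
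11. G. Zoutendijk, *Nonlinear programming, computational methods*, in Integer and Nonlinear Programming (J. Abadie, ed.), North-Holland, 1970, 37–86.
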